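# Teaching Global Learners via Random Counterexamples: Nearly Tight Quadratic Bounds for Finite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with equivalence queries when the teacher draws each counterexample at random from a known distribution. For a finite class $\mathcal H$ of Littlestone dimension $d$, it is known that $O(d)$ queries suffice in expectation if the learner re-scores its version space after every answer. We consider the simpler *global* learner, which fixes one ranking of $\mathcal H$ and always queries the first consistent hypothesis. We prove that every finite class and every full-support distribution admit a ranking that learns each target from $O(d^2\log^2(2d))$ counterexamples in expectation. The ranking is computable in polynomial time from the table of the class and the distribution. Conversely, we construct classes on which every fixed ranking needs $\Omega(d^2)$ uniformly random counterexamples for some target. In terms of the size of the class, the worst-case cost of the best ranking is $\log^2|\mathcal H|$, up to powers of $\log\log|\mathcal H|$. The upper bound rests on a geometric theorem: every finite class has a hypothesis whose normalized disagreement sets with all other hypotheses have a common margin $\Omega(1/\sqrt d)$.

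## 1 Introduction

In the learning-with-equivalence-queries (LwEQ) paradigm [1], a learner proposes hypotheses from a class $\mathcal H$, and a teacher answers each wrong proposal with a counterexample. The number of queries depends strongly on the teacher. A worst-case teacher can force exponentially many queries on natural classes [2], and $|\mathcal H|-1$ counterexamples on the class of singletons. With random counterexamples, the Max-Min learner of Angluin and Dohrn [3] needs only $O(\log|\mathcal H|)$ queries in expectation. Chase, Freitag and Reyzin [4] refined this learner to obtain $O(d)$, where $d$ is the Littlestone dimension.

The number of queries also depends on the learner. The learners of [3, 4] solve a new optimization problem over the version space in every round. A *global* learner instead ranks the hypotheses once and proposes the first one that fits the counterexamples. This is Gold's identification by enumeration [6], and it is the rule behind enumerative solvers for counterexample-guided synthesis [7]. Kumar, Chen and Singla [5] compared such learners across teachers. They showed that with a best-case teacher, the cost of the best ranking is the recursive teaching dimension (RTD). With a random teacher, they bounded the cost of global learners for axes-aligned hyperplanes. This raises a general question: *does the power of random counterexamples need an elaborate learner, or does a well-chosen enumeration always suffice?* We know of no earlier general bound for global learners that is polylogarithmic in $|\mathcal H|$.

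In this paper, we show that enumeration suffices for every finite class and every known full-support distribution, and that its worst-case price is quadratic up to logarithmic factors. Table 1 lists the bounds. Our contributions are as follows:

I. We construct a ranking, depending on the class and the distribution, that learns every target from $O(d^2\log^2(2d))$ random counterexamples in expectation. (see Section 3)

II. We prove that every finite class has a *sharp* hypothesis, and that every consistent learner identifies a sharp target quickly. Our bound on sharpness is optimal up to a constant factor. (see Section 4)

III. We construct classes on which every fixed ranking needs $\Omega(d^2)$ uniformly random counterexamples for some target. In general, therefore, global learners cannot match the guarantees of [3, 4]. (see Section 5)

| Classes \ Learner | Best unrestricted learner | Best global learner (**this work**) |
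|---|---|---|
| Littlestone dimension $\le d$ | $\Theta(d)$ [3, 4] | $\Omega(d^2)$ and $O(d^2\log^2 d)$ |
| At most $N$ hypotheses | $\Theta(\log N)$ [3] | $\Omega\big(\log^2N/(\log\log N)^3\big)$ and $O(\log^2N\log\log N)$ |

Table 1: Expected number of random counterexamples, in the worst case over finite classes, known full-support distributions and targets.

### 1.1 Background and Related Work

**Random counterexamples.** The model is due to Angluin and Dohrn [3]. Bhatia [13] gave simpler learners with the $O(\log|\mathcal H|)$ guarantee, based on majority votes and on posterior sampling. Braverman et al. [14] extended the $O(d)$ bound of [4] to all symmetric counterexample generators. These learners all change their preferences as counterexamples arrive. Those of [4, 14] also evaluate Littlestone dimensions of subclasses, which our construction never does.

**Global learners and best-case teaching.** Fixed rankings underlie recursive teaching [9] and preference-based teaching [22], and they form the family $\Sigma_{\rm global}$ of Mansouri et al. [8]. RTD is at most quadratic in the VC dimension [10], and this was recently shown to be tight [11, 12]. By [5], this settles the worst-case cost of global learners for the best-case teacher. Our results are the counterpart for the random teacher. A ranking that is optimal for the best-case teacher can be very poor for the random one (Section 3.1).

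**Tools from online learning.** We use the experts of Ben-David, Pál and Shalev-Shwartz [16], the weighted majority algorithm [20], and symmetrization for adaptive samples [17, 18]. Our use of a margin follows the perceptron argument [19], and building a ranking from its last element follows [9]. The main new ingredients are the existence of sharp hypotheses and the lower-bound construction.

## 2 Problem Setup

**Teaching framework.** Let $\mathcal X$ be a finite set, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain at least two hypotheses. We identify a hypothesis with its set of positive instances, so $g\triangle h$ is the set on which $g$ and $h$ disagree. The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the optimal mistake bound of a deterministic online predictor for $\mathcal H$ [15]. It satisfies $1\le\mathrm{Ldim}(\mathcal H)\le\log|\mathcal H|$ and does not increase on subclasses. Logarithms are in base two, and $[n]=\{1,\dots,n\}$.

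**Random teacher.** Fix a distribution $\mu$ with full support on $\mathcal X$ and a target $h^*\in\mathcal H$. If the learner queries $h^*$, the interaction ends. If it queries $h\ne h^*$, it receives $(x,h^*(x))$, where $x$ is a fresh draw from $\mu(\cdot\mid h\triangle h^*)$. Uniform $\mu$ gives the teacher random-TEQ of [5].

**Learner model.** A learner is *consistent* if each query agrees with all earlier counterexamples. A *ranking* is a linear order $\prec$ on $\mathcal H$. Its global learner always queries the $\prec$-first consistent hypothesis. Allowing ties that are broken adversarially, as in [5], cannot lower the cost.

**Query complexity.** Let $Q_\mu(\prec,h^*)$ be the expected number of counterexamples that this learner receives. The cost of the best ranking is

$$Q_\mu^{\rm global}(\mathcal H)=\min_\prec\ \max_{h^*\in\mathcal H}\ Q_\mu(\prec,h^*).$$

## 3 The Query Complexity of Global Learners with a Random Teacher

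### 3.1 Warm-up: Singletons

Let $\mathcal H=\{\{1\},\dots,\{N\}\}$ and $\mu(i)\propto3^{-i}$. Under every ranking, a best-case teacher needs at most one counterexample.

Now rank the singletons by increasing index, and let the target be $\{N\}$. The query $\{i\}$ reveals the point $N$ with probability at most $3^{-(N-i)}$. These probabilities sum to less than $1/2$, so the expected cost is at least $(N-1)/2$. Under the reverse ranking, each wrong query reveals the target with probability at least $3/4$, so every target costs at most $4/3$.

Thus the ranking must depend on $\mu$. In the good ranking, the sets on which a target disagrees with its predecessors all overlap heavily.

### 3.2 Upper and Lower Bounds on Query Complexity

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every finite class $\mathcal H$ with $d=\mathrm{Ldim}(\mathcal H)\ge1$ and every full-support distribution $\mu$,*

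$$Q_\mu^{\rm global}(\mathcal H)\le C\,d\log(2d)\cdot\min\{d\log(2d),\ \log|\mathcal H|\}.$$

*For rational $\mu$, a ranking achieving this bound can be computed in time polynomial in $|\mathcal H|$, $|\mathcal X|$ and the bit length of $\mu$.*

**Theorem 2.** *Let $k\ge1$ be an integer and let $r$ be a power of two. There is a finite class $\mathcal H$ with*

$$\mathrm{Ldim}(\mathcal H)=O(k+r),\qquad \log|\mathcal H|=O\big((k+r\log(2r))\log(2kr)\big),$$

*such that $Q_\mu^{\rm global}(\mathcal H)\ge kr/6$ for the uniform distribution $\mu$.*

Taking $k=r$ gives the first lower bound in Table 1. Taking $k=r\log r$ gives $\log|\mathcal H|=O(r\log^2r)$ and cost $\Omega(r^2\log r)$, which is the second.

For the hardest distribution, the Littlestone dimension determines the cost for each individual class up to a polynomial.

**Corollary 3.** *There are absolute constants $c,C>0$ such that every finite class of Littlestone dimension $d\ge1$ satisfies*

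$$c\sqrt d\ \le\ \sup_\mu Q^{\rm global}_\mu(\mathcal H)\ \le\ Cd^2\log^2(2d),$$

*where $\mu$ ranges over full-support distributions.*

The next two sections explain the key ideas. Complete proofs are in the appendices.

## 4 Sharp Hypotheses and the Upper Bound

Inner products and norms are those of $L^2(\mu)$. For $g\ne h$, define the nonnegative unit vector

$$u_{g,h}=\frac{\mathbf 1_{g\triangle h}}{\sqrt{\mu(g\triangle h)}}.$$

**Definition 4.1** (Sharpness). *For a class $V$ with $|V|\ge2$ and a hypothesis $g\in V$, let*

$$\gamma(g,V)=\min_P\Big\|\sum_hP(h)\,u_{g,h}\Big\|^2,$$

*where $P$ ranges over probability distributions on $V\setminus\{g\}$.*

By convex duality, $\sqrt{\gamma(g,V)}$ is the largest margin that a single unit vector achieves on all the vectors $u_{g,h}$. Sharpness is small if $g$ has many nearly disjoint disagreement sets. It is also small if those sets have many widely different masses.

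**Theorem 4.** *For every finite class $V$ with $|V|\ge2$ and every full-support $\mu$, some $g\in V$ satisfies*

$$\gamma(g,V)\ge\frac1{4000\,\mathrm{Ldim}(V)}.$$

This is optimal up to the constant. In $\{0,1\}^d$, every hypothesis has $d$ disjoint disagreement sets, so its sharpness is at most $1/d$.

To prove Theorem 4, we suppose that no hypothesis is sharp. Each hypothesis then has a distribution of moves that is spread thinly over $\mathcal X$. We use these moves to run a stationary random walk on $V$, accepting each proposed move by a fair coin. Because later moves are spread thinly, the current hypothesis still records the outcomes of many recent coins. A class of small Littlestone dimension cannot record many coins.

The moves may have arbitrarily different masses. We handle all scales at once by giving a move of mass $s$ a rate proportional to $1/\sqrt s$, and counting it as recent for a time proportional to $\sqrt s$.

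**Theorem 5.** *Let $V$ be finite with $|V|\ge2$ and $\mathrm{Ldim}(V)\le d$, and let $\mu$ have full support. Suppose the target $g\in V$ satisfies $\gamma(g,V)\ge1/(8000d)$. Then every consistent learner whose queries lie in $V$, even a randomized and history-dependent one, receives*

$$O\big(d\log(2d)\cdot\min\{d\log(2d),\log|V|\}\big)$$

*counterexamples in expectation.*

Sharpness forces the disagreement sets in a long run to overlap substantially. But a hypothesis whose disagreement set overlaps many earlier ones has very likely been eliminated already. Theorem 1 follows by ranking a sharp hypothesis last, removing it, and repeating.

## 5 A Class That Is Hard for Every Ranking

Every ranking has a last hypothesis, which is queried only after all others have been eliminated. We build a class in which, with constant probability, every target keeps a consistent rival for $kr$ rounds, whatever consistent queries are made.

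There are two types of hypotheses. An *even* hypothesis contains $k$ large blocks. An *odd* hypothesis contains $k-1$ blocks and up to $r$ stray points. A rival of an odd target adds a block that no counterexample has touched. A rival of an even target drops a block and uses its stray points to cover the counterexamples in that block.

The difficulty is that a query very close to the target could expose the target's stray points, which would eliminate these rivals. We prevent this with levels of increasingly heavy instances that describe the lighter ones. A close query then almost always returns a point of such a description, and the rival is able to match it.

**Parameters.** Put $n=kr$, $L=2+\log r$ and $m=5L$. Choose a prime $q$ with $nm<q\le2nm$. Let $\Sigma_1$ be the set of polynomials over $\mathbb F_q$ of degree less than $m$. For $2\le\ell\le L$, let $\Sigma_\ell$ be the set of those of degree less than $3$. Put $j_\ell=2^{L-\ell}$, so that $j_1=2r$ and $j_L=1$.

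**Instances.** The domain is the disjoint union of $W=\Sigma_1\times\Sigma_1$ and the levels

$$I_\ell=\{\ell\}\times[j_\ell]\times\Sigma_\ell\qquad(\ell\in[L]).$$

Split $W$ into $q$ blocks $W_1,\dots,W_q$, each of size $q^{2m-1}$. For $B\subseteq[q]$, write $W_B=\bigcup_{i\in B}W_i$.

**Words and masks.** A *word of level $\ell$* is an element $\sigma\in\Sigma_\ell^{j_\ell}$. Its graph is $\Gamma(\sigma)=\{(\ell,c,\sigma_c):c\in[j_\ell]\}$. For $\ell<L$, a *mask on $I_\ell$* is a set of the form

$$\{(\ell,c,\alpha)\in I_\ell:\alpha(t)=v_c\},\qquad t\in\mathbb F_q,\ v\in\mathbb F_q^{j_\ell}.$$

There are at most $q^{j_\ell+1}$ masks on $I_\ell$, and there are $q^{3j_\ell/2}\ge q^{j_\ell+1}$ words of level $\ell+1$. Fix a surjection $\sigma\mapsto M(\sigma)$ from these words onto these masks. For a word of level 1, define instead

$$M(\sigma)=\{(\sigma_{2c-1},\sigma_{2c}):c\in[r]\}\subseteq W.$$

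These are the stray points.

**Definition 5.1** (The class $\mathcal H_{k,r}$). *An odd hypothesis owns the odd levels and has a set $B\subseteq[q]$ of size $k-1$. An even hypothesis owns the even levels and has a set $B\subseteq[q]$ of size $k$. In both cases the hypothesis has one word $\sigma^\ell$ for each level $\ell$ that it owns. It consists of*

$$W_B\ \cup\bigcup_{\ell\text{ owned}}\big(\Gamma(\sigma^\ell)\cup M(\sigma^\ell)\big),$$

*together with all of $I_L$ if it does not own level $L$. The class $\mathcal H_{k,r}$ contains all such hypotheses.*

Appendix D assigns weights to the instances and proves Theorem 2.

## 6 Concluding Discussions

For finite classes and a known distribution, random counterexamples keep their power when the learner only enumerates. In the worst case, the cost of fixing the order in advance is quadratic up to logarithmic factors, both in the Littlestone dimension and in $\log|\mathcal H|$.

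Three questions remain. First, our bounds in terms of $d$ differ by a factor of $\log^2d$. Second, Theorem 2 concerns a fixed ranking, and it does not cover a ranking drawn at random after the target is fixed. Third, our ranking is computed from an explicit table of the class. It would be useful to know which succinctly represented classes have simple rankings with a comparable guarantee.

## A List of Appendices

- Appendix B proves Theorem 4.
- Appendix C proves Theorem 5, Theorem 1 and Corollary 3.
- Appendix D proves Theorem 2.

## B Existence of Sharp Hypotheses (Section 4)

We use the following known lemma.

**Lemma 6** (Experts [16]). *Suppose $\mathrm{Ldim}(V)\le d$. There are deterministic predictors $E_U$, indexed by sets $U\subseteq\mathbb N$, with two properties.*

1. *The $t$-th prediction of $E_U$ depends only on $x_1,\dots,x_t$ and $U\cap[t]$.*
2. *For every $h\in V$ and every sequence $x_1,\dots,x_n$, there is $U\subseteq[n]$ with $|U|\le d$ such that $E_U$ predicts $h(x_t)$ for all $t\le n$.*

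The predictor $E_U$ runs an optimal online algorithm for $V$, reverses its prediction in the rounds of $U$, and feeds it the result as the label.

*Proof of Theorem 4.* Let $d=\mathrm{Ldim}(V)$ and $\eta=\max_g\gamma(g,V)$. Since the $u_{g,h}$ are nonnegative unit vectors, every distribution $P$ satisfies

$$\Big\|\sum_hP(h)u_{g,h}\Big\|^2\ge\sum_hP(h)^2\ge\frac1{|V|}.\tag{1}$$

In particular, $\eta>0$. For each $g$, fix a minimizing distribution $P_g$ and put $\bar u_g=\sum_hP_g(h)u_{g,h}$. Then $\|\bar u_g\|\le\sqrt\eta$ for every $g$. Set

$$\tau=\frac1{400\eta}.$$

It suffices to show that $\tau\le10d$.

*Step 1: the walk.* Consider the following continuous-time process on $V$. In state $g$, a *proposal* to move to $h\ne g$ arrives at rate

$$\rho(g,h)=\frac{P_g(h)}{\sqrt{\mu(g\triangle h)}}.$$

At proposal $i$, record its time $t_i$, the set $A_i=g\triangle h$, its mass $s_i=\mu(A_i)$, and the vector $u_i=u_{g,h}$. Draw $x_i\sim\mu(\cdot\mid A_i)$. Then toss an independent fair coin, and move to $h$ if it lands heads. Let $y_i$ be the label that the resulting state gives to $x_i$. The points $x_i$ have no influence on the walk.

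The state is a finite Markov chain. Start it at time $-2\tau$ from a stationary distribution, and let $g_t$ be the state just before time $t$. Call proposal $i$ *alive at $t$* if

$$t_i<t\le t_i+\tau\sqrt{s_i}.$$

Define

$$Y_t=\sum_{i\text{ alive at }t}u_i,\qquad J=\mathbb E\langle Y_0,\bar u_{g_0}\rangle .$$

The rates are bounded, so $\mathbb E\|Y_0\|^2$ is finite. We use two facts.

- *Stationarity.* Lifetimes are at most $\tau$. Hence the joint law of $g_t$ and the proposals alive at $t$, together with their ages, is the same for all $t\in[-\tau,0]$.
- *Compensation.* Let $F(t,h)\ge0$ be predictable, that is, determined by the process strictly before $t$. Writing $h_j$ for the hypothesis proposed at time $t_j$, we have
$$\mathbb E\sum_jF(t_j,h_j)=\int\mathbb E\sum_h\rho(g_t,h)F(t,h)\,dt.$$

Let $N_0$ be the number of proposals alive at time 0. A proposal of mass $s$ is alive at 0 exactly when it arrives in $[-\tau\sqrt s,0)$. The two facts give

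$$\mathbb EN_0=\mathbb E\sum_h\rho(g_0,h)\,\tau\sqrt{\mu(g_0\triangle h)}=\tau.\tag{2}$$

*Step 2: alive proposals are nearly orthogonal.* If $t_i<t_j$ and both proposals are alive at 0, then $i$ is alive at $t_j$. All inner products are nonnegative, so

$$\begin{aligned}
\mathbb E\sum_{\substack{i,j\text{ alive at }0\\ t_i<t_j}}\langle u_i,u_j\rangle
&\le\mathbb E\sum_{j\text{ alive at }0}\langle Y_{t_j},u_j\rangle\\
&=\int_{-\tau}^0\mathbb E\sum_h\rho(g_t,h)\,\mathbf 1\Big[|t|\le\tau\sqrt{\mu(g_t\triangle h)}\Big]\langle Y_t,u_{g_t,h}\rangle\,dt\\
&=\tau J .
\end{aligned}$$

In the last step we replaced $(g_t,Y_t)$ by $(g_0,Y_0)$ and then integrated the indicator.

Put $z=(\mathbb E\|Y_0\|^2)^{1/2}$. Cauchy–Schwarz gives $J\le z\sqrt\eta$. Using (2) and $\tau\sqrt\eta=\sqrt\tau/20$, we obtain

$$z^2\le\tau+2\tau J\le\tau+z\sqrt\tau/10.$$

Hence $z\le2\sqrt\tau$, and therefore

$$J\le1/10.\tag{3}$$

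*Step 3: most alive labels survive.* Let $S$ be the number of proposals $i$ alive at 0 with $g_0(x_i)\ne y_i$. For each such $i$, some proposal $j$ with $t_i<t_j<0$ has $x_i\in A_j$. Given the initial state and all proposals and coins, $x_i$ still has law $\mu(\cdot\mid A_i)$. Thus

$$\begin{aligned}
\mathbb ES&\le\mathbb E\sum_{i\text{ alive at }0}\ \sum_{j:\,t_i<t_j<0}\frac{\mu(A_i\cap A_j)}{s_i}\\
&=\int_{-\tau}^0\mathbb E\sum_{\substack{i:\ t_i<t\\ t_i+\tau\sqrt{s_i}\ge0}}\frac{\langle u_i,\bar u_{g_t}\rangle}{\sqrt{s_i}}\,dt .
\end{aligned}$$

The equality uses compensation and the identity

$$\sum_h\rho(g,h)\,\mu\big(A_i\cap(g\triangle h)\big)=\sqrt{s_i}\,\langle u_i,\bar u_g\rangle.$$

The sum inside the integral ranges over proposals that are alive at $t$ and have remaining lifetime at least $|t|$. By stationarity, we may evaluate it at time 0 instead, keeping the threshold $|t|$. A remaining lifetime is at most $\tau\sqrt{s_i}$. Integrating over $t$ and using (3) therefore gives

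$$\mathbb ES\le\tau\,\mathbb E\sum_{i\text{ alive at }0}\langle u_i,\bar u_{g_0}\rangle=\tau J\le\tau/10.\tag{4}$$

*Step 4: the class cannot record so many coins.* List the proposals alive at 0 in time order, and renumber their examples as $(x_1,y_1),\dots,(x_{N_0},y_{N_0})$.

Consider a randomized predictor that places each positive integer in $U$ independently with probability $1/8$. It runs $E_U$ from Lemma 6 and flips each output independently with probability $1/8$. Let $p_a$ be the probability that it outputs $y_1,\dots,y_a$ on input $x_1,\dots,x_a$, with $p_0=1$.

Whether a proposal will be alive at 0 is determined before its coin is tossed. Given the past, the proposal and its point, the label is a fair bit, because the two possible states disagree on that point. By property 1 of Lemma 6, the two possible values of $p_a$ sum to $p_{a-1}$. So each factor $2p_a/p_{a-1}$ has conditional mean one.

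The products of these factors form a nonnegative martingale that is eventually constant. Fatou's lemma gives $\mathbb E[2^{N_0}p_{N_0}]\le1$, and Jensen's inequality then gives

$$\mathbb E[N_0+\log p_{N_0}]\le0.$$

On the other hand, apply property 2 of Lemma 6 to $g_0$. It gives a set $U$ of size at most $d$ whose expert errs on exactly $S$ of the labels. Hence

$$p_{N_0}\ge8^{-d-S}(7/8)^{2N_0}.$$

Since $1+2\log(7/8)>0.6$, equations (2) and (4) yield

$$0\ge0.6\,\tau-3d-3\,\mathbb ES\ge0.3\,\tau-3d .$$

Thus $\tau\le10d$, which means $\eta\ge1/(4000d)$. □

## C Query Complexity Bounds for Every Class (Sections 3 and 4)

### C.1 Sharp Targets

Fix $V$ with $\mathrm{Ldim}(V)\le d$, a target $g\in V$, and a learner. For each round $i$ that returns a counterexample, let $h_i$ be the query and put $A_i=g\triangle h_i$.

**Lemma 7.** *Let $n\ge1$, $K=\min\{|V|,(2n+1)^d\}$ and $\beta=8+2\log K$. With probability at least $7/8$, the following holds. For every $j\le n$ such that $j$ counterexamples are received, and every $h\in V$ consistent with the first $j$ of them,*

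$$\sum_{i\le j}\mu(g\triangle h\mid A_i)\le\beta .$$

*Proof.* In round $i$, draw an ordered pair of independent points from $\mu(\cdot\mid A_i)$. A fair coin selects one as the real counterexample, and the other is a ghost that the learner does not see. Given the real transcript, the ghosts are independent with laws $\mu(\cdot\mid A_i)$.

Let $\mathcal F$ be the event that the conclusion fails. On $\mathcal F$, choose a violating pair $(j,h)$ as a function of the real transcript. The number of ghosts in $g\triangle h$ during the first $j$ rounds has conditional mean $\lambda>\beta\ge8$ and variance at most $\lambda$. By Chebyshev's inequality, it is at least $\beta/2$ with conditional probability at least $1/2$.

So $\Pr(\mathcal F)\le2\Pr(\mathcal F')$, where $\mathcal F'$ is the following event: for some $j\le n$ and $h\in V$, the set $g\triangle h$ contains no real point and at least $\beta/2$ ghosts from the first $j$ rounds.

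Feed the ordered pairs, at most $2n$ points in all, to the experts $E_U$ with $U\subseteq[2n]$ and $|U|\le d$. There are at most $(2n+1)^d$ such experts. If $|V|$ is smaller, use the members of $V$ as experts instead. In either case there are at most $K$ experts, and every $h\in V$ agrees with one of them on all these points.

Fix an expert. Call a round *active* if the expert disagrees with $g$ on at least one point of the pair. The expert's labels are determined before the coin of that round. So in an active round, it agrees with $g$ on the real point with conditional probability at most $1/2$. On $\mathcal F'$, some expert has at least $\lceil\beta/2\rceil$ active rounds and agrees with $g$ on the real point in each of the first $\lceil\beta/2\rceil$. Hence

$$\Pr(\mathcal F)\le2K\,2^{-\beta/2}=1/8.\qquad\square$$

*Proof of Theorem 5.* Put $\gamma=1/(8000d)$. Suppose the learner receives $n$ counterexamples and the conclusion of Lemma 7 holds. Write $s_i=\mu(A_i)$ and $u_i=u_{g,h_i}$. The query $h_j$ lies in $V$ and is consistent with the first $j-1$ counterexamples, so

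$$\sum_{i<j}\frac{\mu(A_i\cap A_j)}{s_i}\le\beta\qquad(j\le n).\tag{5}$$

Call $\lfloor\log(1/s_i)\rfloor$ the *scale* of round $i$, and let $w=1+\lceil2\log(2/\gamma)\rceil$. Choose a set $T$ of at least $n/w$ rounds whose scales are congruent modulo $w$. For $i<j$ in $T$, there are two cases.

- If the scales are equal, then $s_i\le2s_j$. Hence $\langle u_i,u_j\rangle\le\sqrt2\,\mu(A_i\cap A_j)/s_i$.
- Otherwise the masses differ by a factor of at least $2^{w-1}$. Hence
$$\langle u_i,u_j\rangle\le\sqrt{\frac{\min(s_i,s_j)}{\max(s_i,s_j)}}\le\frac\gamma2.$$

Apply sharpness to the uniform distribution on the queries in $T$. With (5), this gives

$$\gamma|T|^2\le\Big\|\sum_{i\in T}u_i\Big\|^2\le|T|+2\sqrt2\,\beta|T|+\frac\gamma2|T|^2 .$$

Since $\beta\ge8$, it follows that $|T|\le6\beta/\gamma$. Thus

$$n\le6w\beta/\gamma.\tag{6}$$

Here $w/\gamma=O(d\log(2d))$ and $\beta=O(\min\{\log|V|,\,d\log(2n+1)\})$. So for a sufficiently large absolute constant $C'$, inequality (6) is false for

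$$n=\big\lceil C'd\log(2d)\min\{d\log(2d),\log|V|\}\big\rceil .$$

The learner therefore receives at least $n$ counterexamples with probability at most $1/8$.

After any history, its continuation is again a consistent learner with queries in $V$. Hence it receives at least $an$ counterexamples with probability at most $8^{-a}$, for every integer $a\ge1$. The expected number is at most $8n/7$. □

### C.2 The Ranking

*Proof of Theorem 1.* Start with $V=\mathcal H$. While $|V|\ge2$, choose $g\in V$ whose sharpness in $V$ is at least half the maximum. Place $g$ in the last unfilled position of the ranking, and remove it from $V$. The one remaining hypothesis is ranked first and has cost zero.

For any other target $g$, let $V_g=\{h:h\preceq g\}$. By Theorem 4, $\gamma(g,V_g)\ge1/(8000d)$. The target is always consistent, so the global learner queries only members of $V_g$. Theorem 5 now gives the stated bound.

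Each value $\gamma(g,V)$ is the minimum of a convex quadratic function over a simplex. It can be approximated within $1/(4|\mathcal H|)$ in polynomial time. By (1), the hypothesis with the largest approximate value has at least half the maximum sharpness. At most $|\mathcal H|^2$ such approximations are needed. □

*Proof of Corollary 3.* The upper bound is Theorem 1. For the lower bound we use the following result of [21]. For every class of Littlestone dimension $d$, there is a sequence of instances on which every deterministic online predictor, even one that knows the sequence in advance, makes $\Omega(\sqrt d)$ mistakes for some target in the class.

Remove repetitions from this sequence, and extend it to an ordering $x_1,x_2,\dots$ of $\mathcal X$. Let $\mu(x_i)\propto\varepsilon^i$. A consistent learner receives fewer than $|\mathcal H|$ counterexamples. So for small enough $\varepsilon$, with probability at least $1/2$ every counterexample is the earliest point of disagreement. Fix a ranking, and let $b(h^*)$ be the number of counterexamples in that run. Then $Q_\mu(\prec,h^*)\ge b(h^*)/2$.

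An online predictor can simulate the same run. As long as its current query contradicts a revealed label, it supplies the earliest such point as a counterexample. It then predicts the next label with the current query. Each mistake causes a further counterexample, so it makes at most $b(h^*)$ mistakes. Hence $b(h^*)=\Omega(\sqrt d)$ for some target. □

## D The Lower Bound (Section 5)

*Proof of Theorem 2.* We use the notation of Section 5.

*Step 1: weights.* Give each point of $W$ weight 1. Give each point of $I_\ell$ weight $a_\ell$, defined recursively by

$$Z_1=2r,\qquad a_\ell=nZ_\ell,\qquad Z_{\ell+1}=Z_\ell+|I_\ell|\,a_\ell .$$

Thus $Z_\ell$ is $2r$ plus the total weight of $I_1,\dots,I_{\ell-1}$. Let $\mu$ be proportional to these weights.

The weights are integers. Replacing each point by that many identical copies makes $\mu$ uniform. It does not change the size of the class, its Littlestone dimension, or the law of any global learner's queries. We may therefore work with the weighted domain.

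We have $Z_1\le q$ and $Z_{\ell+1}=(1+nj_\ell|\Sigma_\ell|)Z_\ell\le q^2|\Sigma_\ell|Z_\ell$. Since $m=5L$,

$$Z_{L+1}\le q^{1+(m+2)+5(L-1)}=q^{2m-2}.\tag{7}$$

*Step 2: good rounds.* Fix a target $h^*$ with block set $B$ and words $\sigma^\ell$. For a query $h\ne h^*$, we define what it means for the counterexample to be *good*.

**Case A: $h$ has a different block set.** The counterexample is good if it lies in $W$ and is not a stray point of $h^*$. Some block is contained in one of the two hypotheses and meets the other in at most $r$ points. So the disagreement has weight at least $q^{2m-1}-r$. The points that are not good have total weight at most $Z_{L+1}$. By (7), the failure probability is at most

$$\frac{q^{2m-2}}{q^{2m-1}-r}\le\frac1{q-1}\le\frac1{2n}.$$

In the remaining cases, $h$ has block set $B$ and hence the same type as $h^*$. Let $\ell$ be the highest level at which their words differ. The two hypotheses agree on every level above $\ell$. Their disagreement has weight at least $2a_\ell$ on $I_\ell$. It has weight at most $Z_\ell$ on $W$ and the lower levels together.

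**Case B: $\ell<L$.** The counterexample is good if it lies in $I_\ell$. The failure probability is at most $Z_\ell/(2a_\ell)=1/(2n)$.

**Case C: $\ell=L$.** Each of the two hypotheses contains exactly one point of $I_L$. The counterexample is good if it is the target's point. This has probability at least $a_L/(2a_L+Z_L)\ge1/3$. Afterwards, every consistent hypothesis of the target's type has the word $\sigma^L$. So Case C never recurs for a consistent learner.

*Step 3: a rival survives.* We claim that any set of at most $n$ good counterexamples is consistent with a hypothesis of the type opposite to $h^*$.

Each good counterexample has one of three forms:

- a point of $W$, labeled positive exactly when it lies in $W_B$;
- a point of a level $\ell<L$ owned by $h^*$, labeled according to $\Gamma(\sigma^\ell)$;
- a positive point of $I_L$, which occurs only if $h^*$ owns level $L$.

In particular, none lies in a level owned by the opposite type. In the third case, every hypothesis of the opposite type contains $I_L$ and so is consistent with that point.

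Consider a level $\ell<L$ owned by $h^*$. For each negative counterexample $(\ell,c,\alpha)$, the polynomial $\alpha-\sigma^\ell_c$ is nonzero and has fewer than $m$ roots. Since $q>nm$, some $t\in\mathbb F_q$ is a root of none of these polynomials. The mask with this $t$ and with $v_c=\sigma_c^\ell(t)$ contains $\Gamma(\sigma^\ell)$ and excludes all negative counterexamples. Give the rival a word of level $\ell+1$ that $M$ maps to this mask.

It remains to fit the counterexamples in $W$.

- Suppose $h^*$ is odd. More than $n$ blocks lie outside $B$, so one of them, say $W_i$, contains no counterexample. Give the rival the block set $B\cup\{i\}$.
- Suppose $h^*$ is even. Since $n=kr$, some block $W_i$ with $i\in B$ contains at most $r$ counterexamples. Give the rival the block set $B\setminus\{i\}$. Choose its level-1 word so that its stray points all lie in $W_i$ and include these counterexamples.

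This specifies every word of the rival and proves the claim.

*Step 4: the last hypothesis is expensive.* Fix any ranking, and let $h^*$ be its last hypothesis. By Step 3, the learner does not query $h^*$ during the first $n$ rounds as long as all counterexamples so far are good. Along such a history, Case C occurs at most once. Multiplying the conditional probabilities from Step 2, the first $n$ rounds all return good counterexamples with probability at least

$$\frac13\Big(1-\frac1{2n}\Big)^n\ge\frac16 .$$

Therefore $Q_\mu(\prec,h^*)\ge n/6=kr/6$.

*Step 5: size.* There are two types and at most $q^k$ block sets of each type. A level-1 word consists of $2rm$ field elements, and all higher words together consist of at most $6r$. Hence

$$\log|\mathcal H_{k,r}|\le1+(k+2rm+6r)\log q=O\big((k+r\log(2r))\log(2kr)\big).$$

*Step 6: Littlestone dimension.* Cover the class by at most $2q^L$ subclasses, by fixing the type and the evaluation point $t$ of each mask. We give an online predictor for each subclass.

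Within a subclass, the part of a hypothesis outside $W$ is a union of at most $\sum_\ell j_\ell<4r$ cells of a fixed partition. The cells are:

- single points, on the owned levels;
- the sets $\{(\ell,c,\alpha):\alpha(t)=v\}$ with $c$ and $v$ fixed, on the other levels below $L$;
- $I_L$ itself, if it is not owned.

Predicting 0 on a cell until it shows a positive label makes fewer than $4r$ mistakes there.

On $W$, repeat the labels already seen. On a new point, predict 1 exactly when its block has shown a positive label and no negative label. This makes at most one mistake in each block of $B$. Outside these blocks, it makes at most one mistake per stray point, and at most one further mistake per block that contains a stray point. So the subclass has mistake bound at most $k+6r$.

Weighted majority [20] combines $R$ predictors, one of which makes at most $b$ mistakes, into a predictor that makes at most $3(b+\log R)$ mistakes. Consequently,

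$$\mathrm{Ldim}(\mathcal H_{k,r})\le3\big(k+6r+1+L\log q\big).$$

Finally, $L\log q=O(\log^2(2kr))=O(k+r)$, which completes the proof. □
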